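# A Short Proof of Euler-Maruyama Error Bounds for Noisy Observations of a Scalar Diffusion with Constant Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar diffusion with constant volatility and a random drift parameter is observed at discrete times with Gaussian noise. Theorem 3 of Donnet and Samson (2005) states that an Euler-Maruyama scheme of step $h$ changes the conditional distribution, the likelihood and the posterior distribution by $O(h)$. A short self-contained proof is given, in which one application of Girsanov's theorem replaces the Malliavin calculus. The drift may be unbounded. It is assumed to have two bounded space derivatives and to be Lipschitz in time, uniformly in the random parameter. The likelihood bound is uniform over all parameters whose two variances are bounded below. The posterior bound requires a moment condition on the prior, which holds in the setting of the original proof. An example shows that it is false for unrestricted priors.

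**Key-words:** Diffusion process, Euler-Maruyama approximation, Girsanov theorem, Incomplete data model, Posterior distribution, Transition density

## 1 Introduction

In pharmacokinetics, as in other fields, a dynamic process is often modeled by a stochastic differential equation (SDE) and measured with error at a few instants. The transition densities are rarely explicit, so inference is carried out on a discretized model. Donnet and Samson (2005) develop maximum likelihood and Bayesian algorithms of this kind (see also Donnet and Samson, 2008). Their Theorem 3 justifies the discretization by bounding its statistical effect linearly in the step size. Its proof imports the main difficulty from two results of Malliavin calculus: the density error estimate of Bally and Talay (1996) and the density bound of Kusuoka and Stroock (1985).

Other routes to the density error are known. Konakov and Mammen (2002) compare two parametrix series, and Guyon (2006) builds on their work. Gobet and Labart (2008), whose argument is the shortest we know for a pointwise bound of order $h$, combine Malliavin calculus with Gaussian estimates for parabolic equations. These works allow a non-constant volatility.

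For constant volatility, lighter methods give bounds in relative entropy or total variation. Mou *et al.* (2019) reach the first order when the initial condition has a suitable density. Altschuler and Chewi (2024) allow a deterministic start, and Bencheikh and Jourdain (2020) allow rough bounded drifts, but both lose a logarithmic factor. In an ergodic setting, Pagès and Panloup (2020) remove the logarithm by returning to Malliavin calculus. The statistical problem has a further requirement: the constants must be uniform in an unbounded drift parameter and an unbounded volatility.

Our objective is to prove the theorem, including the density estimate, from textbook tools. Three known ideas are used.

- The error is integrated along processes that switch from the scheme to the diffusion. This is the decomposition of Talay and Tubaro (1990), in the pathwise form of the Alekseev-Gröbner formula.
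- The last Brownian increment is removed by a Gaussian integration by parts, at the cost of a Fisher information, as in Mou *et al.* (2019).
- Regularity comes from shifting the path and changing the measure, as in Arnaudon *et al.* (2006) and Wang (2014).

The contribution is to show that a single first-order $L^2$ inequality, obtained from the third idea, supplies all the regularity needed. It gives the pointwise rate $h$ with no logarithm and with the required uniformity.

Section 2 sets out the models and the assumption on the drift. Section 3 states the error bounds. Section 4 shows that the Bayesian bound needs a condition on the prior. Section 5 compares the argument with earlier ones. The complete proof is in Appendix A.

## 2 Data and Model

### 2.1 The diffusion model

Fix $J\ge1$, times $t_0<\dots<t_J$ and data $y=(y_0,\dots,y_J)$. The model $\mathcal M$ is

$$Y_j=Z(t_j)+\varepsilon_j\quad(0\le j\le J),\qquad dZ(t)=F(Z(t),t,\Phi)\,dt+\gamma\,dB(t),\qquad Z(t_0)=Z_0(\Phi).$$

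The Brownian motion $B$, the errors $\varepsilon_j\sim\mathcal N(0,\sigma^2)$ and the vector $\Phi\in\mathbb R^d$, of density $\pi(\cdot;\beta)$, are independent. The functions $F$ and $Z_0$ are measurable. The parameter is $\theta=(\beta,\gamma^2,\sigma^2)$, with $\gamma,\sigma>0$.

Assumption **(H)**: $F$ is of class $C^2$ in $x$, and there is $L>0$ such that, for all $x,s,t,\phi$,

$$|\partial_xF|\le L,\qquad|\partial_x^2F|\le L,\qquad|F(x,t,\phi)-F(x,s,\phi)|\le L(1+|x|)\,|t-s|.$$

No bound is imposed on $F(0,t,\phi)$ or $Z_0(\phi)$, and no moment is required of $\pi$.

***Remark 1*** *Assumption (A3) of Donnet and Samson (2005) bounds the partial derivatives of $F$ of every order. We read it as including $\partial_tF$, so that it implies (H). Some time regularity has to be understood: for $F=\mathbf 1_{\mathbb Q}(t)$ the diffusion has no drift, while its scheme on any rational grid has drift 1. Their other assumptions are not used here.*

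### 2.2 The approximate model

Let $t_0=\tau_0<\dots<\tau_N=t_J$ be any grid containing the observation times, with steps $h_n=\tau_n-\tau_{n-1}$ and $h=\max_nh_n$. The model $\mathcal M_h$ replaces $Z$ by the process $W$ defined by $W(\tau_0)=Z_0(\Phi)$ and

$$W(\tau_n)=W(\tau_{n-1})+h_nF(W(\tau_{n-1}),\tau_{n-1},\Phi)+\gamma\,(B(\tau_n)-B(\tau_{n-1})).$$

The letter $p$ refers to $\mathcal M$ and the letter $q$ to $\mathcal M_h$. Thus $p_Y,q_Y$ are the likelihoods and $p_{\theta|Y},q_{\theta|Y}$ are the posterior distributions. The conditional distributions of $\Phi$ and the states at $t_0,\dots,t_J$, given $Y=y$, are $p_{Z,\Phi|Y}$ and $q_{W,\Phi|Y}$. The norm $\|\cdot\|_{TV}$ is the $L^1$ norm of the density.

## 3 Error induced by the Euler-Maruyama approximation

The dependence on the parameter is measured by

$$K(\theta)=(1+\sigma^{-1})(1+\gamma^{-J-1}).$$

**Theorem 1** *Assume (H) and set $H_0=1/(2L)$. There is a constant $C(y)$, depending only on $y$, $L$ and the observation times, such that the following hold for every grid with $h\le H_0$.*

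1. *For every $\theta$,*
$$\|p_{Z,\Phi|Y}-q_{W,\Phi|Y}\|_{TV}\le\frac{2C(y)K(\theta)}{p_Y(y;\theta)}\,h.$$

2. *For all $\sigma_0,\gamma_0>0$,*
$$\sup_{\beta,\ \sigma>\sigma_0,\ \gamma>\gamma_0}|p_Y(y;\theta)-q_Y(y;\theta)|\le C(y)(1+\sigma_0^{-1})(1+\gamma_0^{-J-1})\,h.$$

3. *If the prior distribution $p_\theta$ satisfies $\overline K=\int K(\theta)\,p_\theta(d\theta)<\infty$, then both posterior distributions are well defined and*
$$\|p_{\theta|Y}-q_{\theta|Y}\|_{TV}\le\frac{2C(y)\overline K}{\int p_Y(y;\theta)\,p_\theta(d\theta)}\,h.$$

Theorem 1 follows from an estimate on the transition densities $p_j(x,z)$ of $Z$ and $q_j(x,z)$ of $W$ between $t_{j-1}$ and $t_j$, given $\Phi=\phi$.

**Proposition 1** *Assume (H) and $h\le H_0$. These densities exist. There is a constant $C$, depending only on $L$ and $t_j-t_{j-1}$, such that for all $\phi,\gamma,x$ and almost every $z$,*

$$p_j(x,z)+q_j(x,z)\le\frac C\gamma,\qquad|p_j(x,z)-q_j(x,z)|\le Ch\left(1+\frac{1+|x|+|z|}{\gamma^2}\right).$$

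Both statements are proved in Appendix A.

***Remark 2*** *Parts 1 and 2 give the corresponding parts of the original theorem in full. The original part 3 states no condition on the prior, and Section 4 shows that it fails in that generality. Its proof, however, confines $\gamma^2$ to a compact subinterval of $(0,\infty)$. Moreover, the prior of $\sigma^2$ there has a continuous density on $\mathbb R$, so that $\sigma^{-1}$ is integrable. Hence $\overline K<\infty$ in that setting. The condition also holds for every prior carried by the parameter set of part 2, and for independent inverse Gamma priors on the variances.*

***Remark 3*** *Repeated measurements are also covered. If $k$ further observations are made at the instants $t_0,\dots,t_J$, the two functions $\mu_\theta,\nu_\theta$ of Section A.3 are multiplied by a common positive factor that is at most $\sigma^{-k}$. The proof then applies with $\sigma^{-k}K(\theta)$ in place of $K(\theta)$, and the bound in part 2 gains a factor $\sigma_0^{-k}$.*

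## 4 An example with Gamma priors

Take $F(x,t,\phi)=2t$, $Z_0=0$, $J=3$, $t_j=j$ and $y_j=j^2$. Let $\pi$ be Gaussian; $\beta$ has an independent Gaussian prior and plays no role. Give $\sigma$ and $\gamma$ independent Gamma priors, with joint density proportional to $(\sigma\gamma)^{5/4}e^{-\sigma-\gamma}$. The drift satisfies all the conditions of Donnet and Samson (2005), and $\sigma^2,\gamma^2$ have continuous densities on $\mathbb R$.

Under $\mathcal M$, the vector $Y$ is Gaussian with mean $y$ and covariance $\Sigma=\sigma^2I+\gamma^2(\min(i,j))_{0\le i,j\le3}$. On a uniform grid, $\mathcal M_h$ has the same covariance and mean $y-hv$, where $v=(0,1,2,3)$. Put $r^2=\sigma^2+\gamma^2$. Since $\Sigma\le6r^2I$ and $|v|^2=14$,

$$\frac{q_Y(y;\theta)}{p_Y(y;\theta)}=\exp\left(-\tfrac12h^2\,v^{\top}\Sigma^{-1}v\right)\le e^{-h^2/r^2}.$$

Up to factors bounded above and below, $p_Y(y;\theta)$ equals $\sigma^{-1}r^{-3}$. In polar coordinates, the posterior density of $r$ is therefore of order $r^{-1/2}$ near zero. Hence $p_{\theta|Y}(r\le h)\ge c\sqrt h$ for some $c>0$ and all small $h$.

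By dominated convergence, the ratio of the two normalizing constants tends to 1. The display then gives $q_{\theta|Y}(r\le h)\le\frac12p_{\theta|Y}(r\le h)$ for small $h$. Consequently

$$\|p_{\theta|Y}-q_{\theta|Y}\|_{TV}\ge\tfrac c2\sqrt h,$$

which excludes a bound of order $h$.

## 5 Discussion

The earlier pointwise estimates cited in Section 1 rest on Malliavin calculus or on Gaussian bounds for several derivatives of a transition density. The present proof uses neither. It differentiates the semigroup once in space, and its only smoothing estimate is Lemma 1. Its two time singularities, $s^{-1/2}$ and $(\Delta-s)^{-3/4}$, are integrable, so the first and last steps need no separate treatment. Unequal steps and time-dependent drifts require no additional argument. The three statistical bounds all follow from the single inequality (7).

The constants are explicit in $\gamma$, which removes the upper bound on the volatility used in the original proof. The density error in Proposition 1 is allowed to grow with $x$ and $z$, and it cannot be bounded by $Ch$ uniformly. Indeed, for $F=-x$ and fixed $h$, the means of the two Gaussian kernels separate as $x\to\infty$. The measurement densities absorb this growth.

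The argument uses the structure of the model. Lemma 1 needs a constant volatility, and Lemma 2 needs a scalar state. We make no claim about the more general diffusions treated by Bally and Talay (1996).

## A Proof of Theorem 1

Two textbook results are used.

- **Girsanov's theorem** (Karatzas and Shreve, 1991, Section 3.5). Let $\rho$ be bounded and progressively measurable. Then $M=\exp(-\int_a^b\rho\,dB-\frac12\int_a^b\rho^2dr)$ has mean 1, and $B_t-B_a+\int_a^t\rho_r\,dr$ is a Brownian motion on $[a,b]$ under $M\,d\mathbb P$.
- **Differentiability of ODE flows** (Hartman, 1964, Chapter V, Theorem 3.1). Let $G(w,t)$ be continuous, with $\partial_wG$ continuous and bounded. Let $\psi(s,w)$ be the value at a fixed time of the solution of $\dot w=G(w,t)$ started from $w$ at time $s$. Then $\psi$ is $C^1$ and $\partial_s\psi=-G(w,s)\,\partial_w\psi$.

In Sections A.1 and A.2, we fix $\phi$ and omit it, and we translate $[t_{j-1},t_j]$ to $[0,\Delta]$. Constants $C$ depend only on $L$ and $\Delta$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, and $|f|_1=\int|f(z)|\,dz$. Under (H), $\partial_xF$ is jointly continuous, being a uniform limit of continuous difference quotients.

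Let $\eta(r)$ be the last grid point not exceeding $r$. For $s\in[0,\Delta]$, put $\eta_s(r)=\eta(r)$ if $r<s$ and $\eta_s(r)=r$ otherwise. Define $X^s$ by

$$X^s_t=x+\int_0^tF\big(X^s_{\eta_s(r)},\eta_s(r)\big)\,dr+\gamma B_t.$$

This process follows the scheme until time $s$ and the SDE afterwards. Thus $X^0=Z$, and $X^\Delta=W$ is the scheme in continuous time. If $Z^{s,z}$ denotes the diffusion started from $z$ at time $s$, then $X^s_\Delta=Z_\Delta^{s,W_s}$.

After subtracting $\gamma B$, all these equations are solved uniquely path by path. Their solutions are $C^1$ in the starting point, with derivative bounded by $e^{L\Delta}$.

### A.1 Two lemmas

**Lemma 1** *Let $0\le a<b\le\Delta$. Let $X(x)$ be either $Z^{a,x}$ or, when $a=0$, one of the processes $X^s$ started from $x$. Put $\lambda=(1+L\Delta)/(\gamma\sqrt{b-a})$. For every $g\in C_b^1(\mathbb R)$,*

$$|\partial_x\,\mathbb Eg(X_b(x))|\le\lambda\,\|g(X_b(x))\|_2,\tag{1}$$

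$$|\mathbb Eg'(X_b(x))|\le\lambda\,\|g(X_b(x))\|_2.\tag{2}$$

*In particular, $X_b(x)$ has a density bounded by $\lambda$.*

Proof: Write $\bar r$ for $r$ or $\eta_s(r)$, according to the case. Let $k$ be the affine function with $(k(a),k(b))=(1,0)$ or $(0,1)$. The path $X(x)+\epsilon k$ starts from $x+\epsilon k(a)$ and solves the same equation as $X$, with $dB_r$ replaced by $dB_r+\rho_r\,dr$, where

$$\gamma\rho_r=\epsilon k'+F(X_{\bar r},\bar r)-F(X_{\bar r}+\epsilon k(\bar r),\bar r).$$

By (H), $\rho_r^2\le\lambda^2\epsilon^2/(b-a)$. The square of the Girsanov density $M$ is the density associated with $2\rho$, multiplied by $\exp\int_a^b\rho^2dr$. Hence $\|M-1\|_2^2\le e^{\lambda^2\epsilon^2}-1$.

Girsanov's theorem gives $\mathbb Eg(X_b(x+\epsilon k(a)))=\mathbb E[M\,g(X_b(x)+\epsilon k(b))]$. By the Cauchy-Schwarz inequality,

$$\big|\mathbb Eg\big(X_b(x+\epsilon k(a))\big)-\mathbb Eg\big(X_b(x)+\epsilon k(b)\big)\big|\le\big(e^{\lambda^2\epsilon^2}-1\big)^{1/2}\,\big\|g\big(X_b(x)+\epsilon k(b)\big)\big\|_2.$$

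Divide by $\epsilon$ and let $\epsilon\downarrow0$. The two choices of $k$ give (1) and (2).

Finally, let $f$ be continuous with compact support. Applying (2) to $g(z)=\int_{-\infty}^z|f|$ gives $\mathbb E|f(X_b)|\le\lambda|f|_1$, which is the density bound. □

The second lemma provides the uniformity in $\phi$. It expresses that a large drift is unlikely to leave the process in a given bounded interval.

**Lemma 2** *Let $h\le H_0$, $R\ge\max(1,|x|)$ and $m=|F(0,0)|+R+\gamma^2$. Then $\|X^s_t\|_2\le Cm$ for all $s,t\in[0,\Delta]$. Moreover, for every continuous $f$ supported in $[-R,R]$,*

$$\mathbb E|f(X^s_\Delta)|\le\frac C\gamma\left(\frac{R+\gamma^2}m\right)^2|f|_1.\tag{3}$$

Proof: Put $c=F(0,0)$ and $B^*=\max_{[0,\Delta]}|B|$, which has moments of all orders. Write $F(z,t)=F(0,t)+\alpha(z,t)z$, with $|\alpha|\le L$. Then $U=X^s-\gamma B$ satisfies

$$\dot U_t=\alpha_tU_{\eta_s(t)}+c+e_t,\qquad|\alpha_t|\le L,\qquad|e_t|\le L\Delta+L\gamma B^*.$$

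In this linear equation, an Euler step of length $\delta\le1/(2L)$ multiplies $U$ by $1+\alpha\delta\in[e^{-2L\delta},e^{L\delta}]$ and adds the integral of $c+e$. After time $s$, the multiplier is $\exp\int\alpha$. For each $t$ we therefore have $U_t=\Gamma x+\int_0^t\Gamma_r(c+e_r)\,dr$, with all the factors $\Gamma,\Gamma_r$ in $[e^{-2L\Delta},e^{L\Delta}]$. Since $\gamma\le R+\gamma^2$, it follows that

$$X^s_t=A_tc+S_t,\qquad te^{-2L\Delta}\le A_t\le te^{L\Delta},\qquad|S_t|\le C(R+\gamma^2)(1+B^*).$$

This gives the moment bound.

Suppose that $c\ge0$; the other case is symmetric. On the event $\{X^s_\Delta\le R\}$, the last display forces $m\le C(R+\gamma^2)(1+B^*)$. By Markov's inequality, this event has probability at most $C(R+\gamma^2)^4/m^4$. The function $g(z)=-\int_z^\infty|f|$ is bounded by $|f|_1$ and vanishes for $z\ge R$. Applying (2) to it gives (3). □

### A.2 Proof of Proposition 1

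Lemma 1 gives the existence of the densities and the bound $C/\gamma$. Let $R$ and $m$ be as in Lemma 2. Let $f$ be $C^1$ and supported in $[-R,R]$, and put

$$u_s(z)=\mathbb Ef(Z^{s,z}_\Delta),\qquad D_s=F(W_{\eta(s)},\eta(s))-F(W_s,s).$$

Each $u_s$ belongs to $C^1_b(\mathbb R)$.

**(a) Moving the switching time.** Fix the Brownian path. Let $\psi$ be the flow up to time $\Delta$ of the equation $\dot w=F(w+\gamma B_t,t)$. Then $X^s_\Delta=\psi(s,W_s-\gamma B_s)+\gamma B_\Delta$. Off the grid, $W_s-\gamma B_s$ has derivative $F(W_{\eta(s)},\eta(s))$, so the chain rule gives

$$\frac d{ds}f(X^s_\Delta)=D_s\;\partial_z\big[f(Z_\Delta^{s,z})\big]_{z=W_s}.$$

Integrate in $s$ and take expectations. The last factor is bounded and $\|D_s\|_2\le Cm$, so Fubini's theorem applies. Since $Z^{s,z}$ is independent of the past at time $s$,

$$\mathbb Ef(W_\Delta)-\mathbb Ef(Z_\Delta)=\int_0^\Delta\mathbb E[D_s\,u_s'(W_s)]\,ds.\tag{4}$$

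**(b) Gaining the factor $h$.** Fix $s$ off the grid, and put $\tau=\eta(s)$, $\delta=s-\tau$ and $\zeta=B_s-B_\tau$. Then $W_s=V+\gamma\zeta$, where $V=W_\tau+\delta F(W_\tau,\tau)$ is independent of $\zeta$. Compare $F(W_\tau,\tau)$ with $F(V,s)$ using (H), and expand $F(V,s)$ around $W_s$. This gives

$$D_s=-\gamma\zeta\,\partial_xF(W_s,s)+r_s,\qquad|r_s|\le L\delta\big(1+|W_\tau|+|F(W_\tau,\tau)|\big)+\tfrac L2\gamma^2\zeta^2.$$

By Lemma 2, $\|r_s\|_2\le Cmh$.

For $g\in C_b^1(\mathbb R)$, integration by parts in the Gaussian variable $\zeta$, followed by (2) on $[0,s]$, gives

$$|\mathbb E[\zeta g(W_s)]|=\gamma\delta\,|\mathbb Eg'(W_s)|\le Chs^{-1/2}\|g(W_s)\|_2.$$

The inequality between the outer terms extends by density to every $g$ that is square integrable for the law of $W_s$. Take $g=\partial_xF(\cdot,s)\,u_s'$. Since $\gamma\le m$ and $s\le\Delta$,

$$|\mathbb E[D_s\,u_s'(W_s)]|\le Cmh\,s^{-1/2}\,\|u_s'(W_s)\|_2.\tag{5}$$

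**(c) Bounding the derivative.** Let $b=(s+\Delta)/2$. The density bound of Lemma 1 on $[b,\Delta]$ gives $\sup|u_b|\le C\gamma^{-1}(\Delta-s)^{-1/2}|f|_1$. By the Markov property, $u_s(z)=\mathbb Eu_b(Z_b^{s,z})$ and $\mathbb E|u_b(Z_b^{s,z})|\le\mathbb E|f(Z_\Delta^{s,z})|$. Inequality (1) on $[s,b]$ therefore yields

$$u_s'(z)^2\le\frac{C\,\mathbb E[u_b(Z_b^{s,z})^2]}{\gamma^2(\Delta-s)}\le\frac{C|f|_1}{\gamma^3(\Delta-s)^{3/2}}\,\mathbb E|f(Z_\Delta^{s,z})|.$$

Integrate in $z$ against the law of $W_s$. The last expectation becomes $\mathbb E|f(X^s_\Delta)|$, and (3) gives

$$\|u_s'(W_s)\|_2\le C\,\frac{R+\gamma^2}{m\gamma^2}\,(\Delta-s)^{-3/4}\,|f|_1.\tag{6}$$

**(d) Conclusion.** Insert (5) and (6) in (4). The factor $m$ cancels, and $s^{-1/2}(\Delta-s)^{-3/4}$ is integrable. Hence

$$\left|\int f(z)\,\big(p_j(x,z)-q_j(x,z)\big)\,dz\right|\le Ch\,(1+R/\gamma^2)\,|f|_1.$$

As $f$ is arbitrary, $|p_j(x,\cdot)-q_j(x,\cdot)|\le Ch(1+R/\gamma^2)$ almost everywhere on $[-R,R]$. This holds simultaneously for all integers $R\ge\max(1,|x|)$. For a given $z$, the least such integer with $R\ge|z|$ is at most $1+|x|+|z|$. □

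### A.3 Proof of the three bounds

Constants may now depend on all the observation times. The transition kernels are measurable in $(x,\phi,\gamma)$, so we may choose jointly measurable densities. Let $n_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and put $x_0=Z_0(\phi)$. Define

$$\mu_\theta(x_1,\dots,x_J,\phi)=\pi(\phi;\beta)\prod_{j=0}^Jn_\sigma(y_j-x_j)\prod_{j=1}^Jp_j(x_{j-1},x_j),$$

and define $\nu_\theta$ in the same way with $q_j$ in place of $p_j$. The integrals of these functions are $p_Y(y;\theta)$ and $q_Y(y;\theta)$. Both are positive, and by Proposition 1 both are at most $C\sigma^{-1}\gamma^{-J}\le CK(\theta)$.

Replacing one factor at a time, Proposition 1 gives, almost everywhere,

$$\Big|\prod_{j=1}^Jp_j-\prod_{j=1}^Jq_j\Big|\le Ch\,(1+\gamma^{-J-1})\Big(1+\sum_{j=0}^J|x_j|\Big).$$

Next, $\sigma n_\sigma(w)\le1$ and $|w|\,n_\sigma(w)\le1$ for all $w$. Therefore, whatever the value of $x_0$,

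$$\int\Big(1+\sum_{j=0}^J|x_j|\Big)\prod_{j=0}^Jn_\sigma(y_j-x_j)\,dx_1\cdots dx_J\le n_\sigma(y_0-x_0)\Big(1+\sum_{j=0}^J|y_j|+J\sigma+|y_0-x_0|\Big)\le\frac{1+\sum_j|y_j|}\sigma+J+1.$$

Combining the last two displays and integrating against $\pi$, we obtain

$$\|\mu_\theta-\nu_\theta\|_{TV}\le C(y)K(\theta)\,h.\tag{7}$$

Finally, if $\mu$ and $\nu$ are positive measures with finite masses $P,Q>0$, then

$$\Big\|\frac\mu P-\frac\nu Q\Big\|_{TV}\le\frac{\|\mu-\nu\|_{TV}+|P-Q|}P\le\frac{2\|\mu-\nu\|_{TV}}P.\tag{8}$$

1. The two conditional distributions are the normalizations of $\mu_\theta$ and $\nu_\theta$, completed by the coordinate $x_0$. This coordinate is the same function of $\phi$ in both models, so it does not change the distance. Part 1 follows from (7) and (8).

2. By (7), $|p_Y(y;\theta)-q_Y(y;\theta)|\le C(y)K(\theta)h$. The function $K$ does not depend on $\beta$ and decreases in $\sigma$ and $\gamma$. This proves part 2.

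3. If $\overline K<\infty$, the measures $p_Y(y;\theta)\,p_\theta(d\theta)$ and $q_Y(y;\theta)\,p_\theta(d\theta)$ have finite positive masses. By the inequality in step 2, their distance is at most $C(y)\overline Kh$. Their normalizations are the posterior distributions, so (8) proves part 3. □
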